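\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\dlh}{\Delta(\cH)}
\newcommand{\rS}{\mathbf{S}}
\DeclareMathOperator*{\e}{\mathbb{E}}
\DeclareMathOperator*{\p}{\mathbb{P}}
\DeclareMathOperator{\Ln}{Ln}

\title{A Short Proof of Margin Generalization Bounds\\ for Voting Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the margin generalization bound of H\o gsgaard and Larsen for voting classifiers over a class of finite VC-dimension. The proof covers all margins and all values of the empirical margin loss, and it removes the squared $\ln\ln$ factor from their bound. To our knowledge, this improvement was previously known only for zero margin loss. The main step is to multiply out a product over the training examples, which reduces the bound to the Sauer--Shelah lemma.
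\end{abstract}

\section{Introduction}

Boosting algorithms such as AdaBoost~\cite{FS97} predict with a weighted vote of hypotheses from a base class $\cH\subseteq\{-1,1\}^{\cX}$. With normalized weights, such a \emph{voting classifier} is a convex combination $f=\sum_j\alpha_jh_j$ of members of $\cH$, and we write $\dlh$ for the set of all of them. The \emph{margin} of $f$ on an example $(x,y)\in\cX\times\{-1,1\}$ is $yf(x)$. For a distribution $\cD$ over examples and a training sequence $S=((x_i,y_i))_{i=1}^m$, the error and the empirical margin loss of $f$ are
\[
\ls_{\cD}(f)=\p_{(\mathbf{x},\mathbf{y})\sim\cD}[\mathbf{y}f(\mathbf{x})\le 0],
\qquad
\ls_S^\gamma(f)=\frac1m\sum_{i=1}^m\ind\{y_if(x_i)\le\gamma\}.
\]

Schapire, Freund, Bartlett and Lee~\cite{SFBL98} bounded the first quantity in terms of the second, independently of the number of voters. Breiman~\cite{Bre99} obtained a faster rate for finite $\cH$ when the margin loss is zero. Gao and Zhou~\cite{GZ13} covered both regimes with a bound of the following form: with probability at least $1-\delta$ over $\rS\sim\cD^m$, every $f\in\dlh$ satisfies
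\begin{equation}\label{eq:form}
\ls_{\cD}(f)\le\ls_{\rS}^\gamma(f)+O\Big(\sqrt{\ls_{\rS}^\gamma(f)\,\Lambda}+\Lambda\Big),
\qquad
\Lambda=\frac{K}{\gamma^2m}+\frac{\ln(e/\delta)}{m}.
\end{equation}
For $\cH$ of VC-dimension $d$, they have $K=d\ln(m/d)\ln m$. H\o gsgaard and Larsen~\cite{HL25} proved \eqref{eq:form}, for all $\gamma\in(0,1]$ at once, with
\begin{equation}\label{eq:HL}
K=d\,\Gamma(\gamma^2m/d),\qquad \Gamma(x)=\Ln(x)\Ln^2(\Ln(x)),
\end{equation}
where $\Ln(x)=\ln(\max(x,e))$. Their proof symmetrizes with a ghost sample, clips and rescales the voting classifiers, and covers the resulting class in $\ell_\infty$ using a deep entropy estimate of Rudelson and Vershynin~\cite{RV06}. That estimate is the source of the factor $\Ln^2(\Ln(x))$.

More recently, H\o gsgaard~\cite{Hog26} gave a short counting proof of the bound $\ls_\cD(f)=O(\Lambda)$ with $K=d\Ln(\gamma^2m/d)$, for a fixed $\gamma$ and for those $f$ with $\ls_{\rS}^\gamma(f)=0$. This determines the generalization error of AdaBoost. His argument needs every training example to have margin above $\gamma$, so it does not give \eqref{eq:form}.

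\paragraph{A Simpler and Sharper Bound.}
We prove the full statement by counting, with a single logarithm.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:intro}
Let $\cH$ have VC-dimension $d$. With probability at least $1-\delta$ over $\rS\sim\cD^m$, the bound \eqref{eq:form} holds with $K=d\Ln(\gamma^2m/d)$ for all $\gamma\in(0,1]$ and all $f\in\dlh$.
\end{theorem}

Since $\Ln\le\Gamma$, this contains the main theorem of~\cite{HL25}, and therefore also yields the bounds for AdaBoost and Majority-of-3 that are deduced from it there. It contains the margin bound of~\cite{Hog26} as well. The proof needs no covering numbers of $\dlh$, no clipping, no symmetrization and no concentration inequality other than Markov's. It cites two textbook facts, the Sauer--Shelah lemma and the Rademacher bound for VC classes. Both are already needed in~\cite{Hog26} for the case of zero loss.

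We do not claim that the square root term is optimal. The lower bound of Gr\o nlund, Kamma and Larsen~\cite{GKL20} has $\ln(1/\ls_\rS^\gamma(f))$ under the root, where we have $\Ln(\gamma^2m/d)$. For finite $\cH$, the corresponding gap was closed by Larsen and Schalburg~\cite{LS25}.

\section{Proof Overview and Notation}

In this section we define the objects to be counted, outline the argument, and say which of its ideas come from earlier work. We write $[m]=\{1,\dots,m\}$ and use boldface for random variables. As is customary, we assume that the events and suprema below are measurable. This is automatic when $\cH$ is a countable class of measurable functions.

\paragraph{Cuts.}
Given a training sequence $S$, a margin $\gamma>0$ and indices $I\subseteq[m]$, call $T\subseteq I$ a \emph{cut} of $I$ if some $f\in\dlh$ satisfies
\begin{equation}\label{eq:cut}
y_if(x_i)\le0\ \text{ for all } i\in T,
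\qquad
y_if(x_i)>\gamma\ \text{ for all } i\in I\setminus T.
\end{equation}
Let $\cC_S^\gamma(I)$ be the family of cuts of $I$. Because \eqref{eq:cut} leaves a gap of width $\gamma$, this family has VC-dimension $O(d/\gamma^2)$ and is therefore small. Counting cuts is the idea of~\cite{Hog26}, as is the use of fresh examples that are all misclassified. The dimension bound is a Rademacher argument of Larsen and Ritzert~\cite{LR22}, also used in~\cite{HL25,Hog26}.

\paragraph{Multiplying Out.}
The difficulty is that a classifier with even one training margin in $(0,\gamma]$ witnesses no cut of $[m]$. We get around this by passing to a random subset $I$ that contains each index with probability $p$, in the spirit of Clarkson and Shor~\cite{CS89}. The bookkeeping is done by the product
\begin{equation}\label{eq:W}
W_S^{\gamma,p}(f)=\prod_{i=1}^m\Big(1+p\big(\ls_\cD(f)-\ind\{y_if(x_i)\le\gamma\}\big)\Big).
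\end{equation}
Products of this shape are familiar from confidence intervals based on betting~\cite{WR24}. Each factor is a sum of three terms, which correspond to discarding example $i$, keeping it if its margin is large, and replacing it by a fresh example on which $f$ errs. Every term of the expanded product then describes a cut, so the expectation of $\sup_f W_\rS^{\gamma,p}(f)$ is at most the number of cuts. This inequality is the new step. Markov's inequality and a suitable choice of $p$ turn it into \eqref{eq:form}.

\paragraph{Organization of Paper.}
Section~\ref{sec:upper} bounds the product by the number of cuts, Section~\ref{sec:cuts} counts the cuts, and Section~\ref{sec:final} combines the two.

\section{Upper Bound}\label{sec:upper}

In this section we prove the moment inequality for \eqref{eq:W}. It uses no property of the class $\dlh$.

\begin{lemma}\label{lem:moment}
Let $\gamma>0$ and $0\le p\le1$. Suppose that $|\cC_S^\gamma(I)|\le N$ for every training sequence $S$ of length $m$ and every $I\subseteq[m]$. Then for every distribution $\cD$,
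\[
\e_{\rS\sim\cD^m}\Big[\sup_{f\in\dlh}W_\rS^{\gamma,p}(f)\Big]\le N.
\]
\end{lemma}

\begin{proof}
Fix $S$ and $f$. The $i$'th factor of \eqref{eq:W} equals
\[
(1-p)\;+\;p\,\ind\{y_if(x_i)>\gamma\}\;+\;p\,\ls_\cD(f).
\]
Multiply out, letting $I$ be the set of indices at which the second or third term is chosen, and $T\subseteq I$ the set at which the third is chosen. With $w_I=p^{|I|}(1-p)^{m-|I|}$, we get
\[
W_S^{\gamma,p}(f)=\sum_{I\subseteq[m]}w_I\sum_{T\subseteq I}\ \ls_\cD(f)^{|T|}\prod_{i\in I\setminus T}\ind\{y_if(x_i)>\gamma\}.
\]
Now redraw the examples indexed by $T$ independently from $\cD$, and leave the others unchanged. The summand $\ls_\cD(f)^{|T|}\prod_{i\in I\setminus T}\ind\{y_if(x_i)>\gamma\}$ is exactly the probability that $f$ satisfies \eqref{eq:cut} on the new sequence. It is therefore at most the probability $q_{I,T}(S)$ that $T$ is a cut of $I$ in the new sequence. As $q_{I,T}(S)$ does not depend on $f$,
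\[
\sup_{f\in\dlh}W_S^{\gamma,p}(f)\le\sum_{I\subseteq[m]}w_I\sum_{T\subseteq I}q_{I,T}(S).
\]
Redrawing some examples of $\rS\sim\cD^m$ does not change its distribution, so $\e[q_{I,T}(\rS)]=\p[T\in\cC_\rS^\gamma(I)]$. Taking expectations and using $\sum_Iw_I=1$ gives
\[
\e\Big[\sup_{f\in\dlh}W_\rS^{\gamma,p}(f)\Big]\le\sum_{I\subseteq[m]}w_I\,\e\big[|\cC_\rS^\gamma(I)|\big]\le N.\qedhere
\]
\end{proof}

\section{Bound on the Number of Cuts}\label{sec:cuts}

In this section we supply the value of $N$ for Lemma~\ref{lem:moment}, following the argument in~\cite{Hog26}. We use two classical results.

\begin{itemize}
\item \emph{Sauer--Shelah lemma}~\cite{Sau72,She72}. Let $1\le k\le m$. A family of subsets of $[m]$ that shatters no set of more than $k$ elements has at most $(em/k)^k$ members.
\item \emph{Rademacher bound for VC classes} (\cite{Dud78}; see~\cite[Section 8.3]{Ver18}). There is a universal constant $c_0\ge1$ such that, for $\cH\subseteq\{-1,1\}^\cX$ of VC-dimension $d\ge1$, points $x_1,\dots,x_n\in\cX$ and independent uniform signs $\boldsymbol{\sigma}_i$, we have $\e[\sup_{h\in\cH}\sum_{i=1}^n\boldsymbol{\sigma}_ih(x_i)]\le\sqrt{c_0dn}$.
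\end{itemize}

From here on, $c=4c_0$.

\begin{lemma}\label{lem:cuts}
Let $\cH$ have VC-dimension $d\ge1$, let $k\in[m]$ and let $\gamma_k=\sqrt{cd/k}$. Then $|\cC_S^{\gamma_k}(I)|\le(em/k)^k$ for every $S$ of length $m$ and every $I\subseteq[m]$.
\end{lemma}

\begin{proof}
Suppose that $\cC_S^{\gamma_k}(I)$ shatters $J\subseteq I$. For each $\sigma\in\{-1,1\}^J$, take a cut $T$ with $T\cap J=\{i:\sigma_i=-1\}$ and an $f$ satisfying \eqref{eq:cut} for it. Since $f$ is a convex combination of members of $\cH$,
\[
\gamma_k\,|\{i\in J:\sigma_i=1\}|\le\sum_{i\in J}\sigma_iy_if(x_i)\le\sup_{h\in\cH}\sum_{i\in J}\sigma_iy_ih(x_i).
\]
Average over a uniformly random $\sigma$. The signs $\sigma_iy_i$ are again independent and uniform, so $\gamma_k|J|/2\le\sqrt{c_0d|J|}$. Hence $|J|\le cd/\gamma_k^2=k$, and the Sauer--Shelah lemma gives the claim.
\end{proof}

\section{Final Upper Bound}\label{sec:final}

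In this section we state the main theorem formally and derive it from the two lemmas.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $\cH\subseteq\{-1,1\}^\cX$ have VC-dimension $d\ge1$, let $\cD$ be a distribution over $\cX\times\{-1,1\}$, let $m\ge1$ and let $0<\delta<1$. With probability at least $1-\delta$ over $\rS\sim\cD^m$, all $\gamma\in(0,1]$ and all $f\in\dlh$ satisfy
\[
\ls_\cD(f)\le\ls_\rS^\gamma(f)+\sqrt{C\,\ls_\rS^\gamma(f)\,\Lambda_\gamma}+C\Lambda_\gamma,
\qquad\text{where }\
\Lambda_\gamma=\frac{d\Ln(\gamma^2m/d)}{\gamma^2m}+\frac{\ln(1/\delta)}{m}.
\]
\end{theorem}

\begin{proof}
We take $C=432c$. For $k\in[m]$ and $\tau\in\{0,\frac1m,\dots,1\}$, put
\[
\lambda_k=\frac{3k\ln(em/k)+\ln(1/\delta)}{m},
\qquad
p(k,\tau)=\frac12\sqrt{\frac{\lambda_k}{\lambda_k+\tau}}\in\big(0,\tfrac12\big].
\]
By Lemmas~\ref{lem:moment} and~\ref{lem:cuts} and Markov's inequality,
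\[
\p\Big[\sup_{f\in\dlh}W_\rS^{\gamma_k,\,p(k,\tau)}(f)>e^{m\lambda_k}\Big]
\le\Big(\frac{em}{k}\Big)^{k}e^{-m\lambda_k}
=\delta\Big(\frac{em}{k}\Big)^{-2k}
\le\frac{\delta}{(em)^2},
\]
where the last step holds because $(em/k)^k$ increases with $k$ on $[1,m]$. There are $m(m+1)\le(em)^2$ pairs $(k,\tau)$, so with probability at least $1-\delta$ none of these events occurs. Fix such an outcome $S$.

Let $\gamma\in(0,1]$ and $f\in\dlh$. If $cd/\gamma^2>m$, then $C\Lambda_\gamma\ge1$ and the bound is trivial. Otherwise $k=\lceil cd/\gamma^2\rceil$ lies in $[m]$, and $\gamma_k\le\gamma$. Write
\[
\eps=\ls_\cD(f),\qquad \ell_i=\ind\{y_if(x_i)\le\gamma_k\},\qquad \tau=\ls_S^{\gamma_k}(f),\qquad p=p(k,\tau).
\]
We have $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $(\eps-\ell_i)^2\le\eps+\ell_i$. By the choice of $S$,
\[
\lambda_k\ge\frac1m\sum_{i=1}^m\ln\big(1+p(\eps-\ell_i)\big)
\ge p(\eps-\tau)-p^2(\eps+\tau)
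=p(1-p)(\eps-\tau)-2p^2\tau.
\]
Since $1-p\ge1/2$, this gives
\begin{equation}\label{eq:final}
\eps-\tau\le\frac{2\lambda_k}{p}+4p\tau
\le4\sqrt{\lambda_k(\lambda_k+\tau)}+2\sqrt{\lambda_k\tau}
\le6\sqrt{\lambda_k\tau}+4\lambda_k.
\end{equation}
Finally, $\gamma_k\le\gamma$ gives $\tau\le\ls_S^\gamma(f)$. From $d/\gamma^2\le k\le2cd/\gamma^2$ we get $\ln(em/k)\le2\Ln(\gamma^2m/d)$, and then $\lambda_k\le12c\,\Lambda_\gamma$. Inserting these bounds on $\tau$ and $\lambda_k$ into \eqref{eq:final} proves the theorem.
\end{proof}

\end{document}
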